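# Side Information Matters Only Through Ranks of Invariant Subspaces in the K-user Linear Computation Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the K-user Linear Computation Broadcast Channel (K-LCBC), the signal space of a user is the span of what it knows and what it wants. The linear program (LP) of Ma and Tuninetti reads each user's side information only through that user's own conditional ranks. We ask whether the capacity behaves in the same way, and show that it does, for any number of users, any finite field, and non-linear codes. For fixed signal spaces, the capacity is a convex function of the conditional ranks of their invariant subspaces. When the signal spaces split into common lines and circuits, sums of the subspaces in the LP suffice. In general, even all sums and intersections do not. We also show that the LP needs further constraints to be achievable. Finally, when users share independent data blocks in pairs along a graph, the LP gives the capacity for all block sizes and all linear side information if and only if the graph has no $K_{3,3}$ minor.

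## I. Introduction

In the LCBC, a server broadcasts to users who each hold some linear functions of the data and want others. The least possible load, called the capacity, was found by Sun and Jafar for two users [1] and by Yao and Jafar for three [2]. For more users there are results on generic symmetric instances [3], and Ma and Tuninetti [4] proposed an LP for arbitrary instances.

The LP in [4] first builds a list of subspaces from the signal spaces $U_1,\dots,U_K$. The side information $V'_k$ then enters only through the numbers $\mathrm{rk}(W\mid V'_k)$, for listed subspaces $W\subseteq U_k$. Quantities such as $\dim(V'_1\cap V'_2)$ never appear. Is this a limitation of the scheme or a property of the channel? If it is a property of the channel, which subspaces belong on the list?

For $K\le3$ the formulas in [1], [2] answer both questions. For larger $K$ the problem contains index coding, so we seek an answer that does not require evaluating the capacity. The min-rank formulation of coded side information [5] uses the full matrices and covers only linear codes. In a related many-to-one problem, Sun [6] showed that dimensions of sums and intersections do not determine the capacity.

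*Contributions.*

- For fixed signal spaces, the capacity depends only on the conditional ranks of the subspaces preserved by all endomorphisms of the signal spaces (Theorem IV.1). The main tool is a scheme that can use any function of the data, linear or not, as a multicast message.
- We characterize the best load that can be guaranteed from the ranks of sums of the subspaces in [4]. It is the capacity whenever the signal spaces split into common lines and circuits. Coded side information is then worth exactly an optimal choice of uncoded side information (Theorem IV.2).
- For data shared in pairs, we find the graphs on which the LP is always optimal (Theorem IV.3). Earlier results of this kind concern uncoded side information, for example on planar graphs [7], [8].

The first two results are structural, and their functions are given by multi-letter expressions. The third is an explicit capacity result for any number of users.

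*Paper Organization.* Section II gives the model and Section III the tools. The theorems are in Section IV, three examples are in Section V, and Section VI concludes. Longer proofs are in the appendices.

*Notation Convention.* We write $[K]=\{1,\dots,K\}$, $w(\mathcal A)=\sum_{p\in\mathcal A}w_p$, and $\mathrm{rk}(A\mid B)=\dim(A+B)-\dim B$. Logarithms and entropies are in base $q$.

## II. System Model

Let $E=\mathbb F_q^d$ be the space of linear functions of one data vector. User $k$ knows the functions in $V'_k$ and must learn those in its signal space $U_k\supseteq V'_k$. Put $m_k=\dim(U_k/V'_k)$. Unused data can be discarded, so we assume $E=\sum_kU_k$.

A block of $L$ data vectors is a linear map $F:E\to\mathbb F_q^L$. Its restriction to a subspace $W$ is $F_W$. A *code* is any function $X=\phi(F)\in\mathbb F_q^N$ such that $(X,F_{V'_k})$ determines $F_{U_k}$ for every $k$ and $F$. Its rate is $R=N/L$, and the capacity $C$ is the infimum of all rates. In entropy expressions $F$ is uniform.

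The *residual demand* of user $k$ given $W\subseteq U_k$ is
$$D_k(W)=\dim U_k-\dim(V'_k+W)=m_k-\mathrm{rk}(W\mid V'_k).$$
Every code satisfies
$$I(X;F_{U_k}\mid F_W)\ge I(X;F_{U_k}\mid F_{W+V'_k})=L\,D_k(W).\tag{1}$$
For any subspaces $A,B$ we have $H(F_A\mid F_B)=H(F_A\mid F_{A\cap B})$. Since conditioning reduces entropy,
$$I(X;F_A\mid F_B)\ge I(X;F_A\mid F_{A\cap B}).\tag{2}$$

## III. Subspaces and Message Patterns

An *arrangement* $\mathbf U=(E;U_1,\dots,U_K)$ is a space with $K$ subspaces. A *morphism* $\mathbf U^\circ\to\mathbf U$ is a linear map $\theta:E^\circ\to E$ with $\theta(U_k^\circ)\subseteq U_k$ for all $k$. The morphisms form a vector space. A subspace is *invariant* if every morphism $\mathbf U\to\mathbf U$ maps it into itself. All subspaces obtained from the $U_k$ by sums and intersections are invariant.

The messages in [4] correspond to two kinds of *elementary* arrangement. In both, the unnamed users have the zero subspace.

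- The *common line* $S$, for $\emptyset\ne S\subseteq[K]$: the space is one line, held by all users in $S$.
- The *circuit* $(T)$, for $|T|\ge3$: user $k\in T$ holds $\langle e_k\rangle$, and the only relation is $\sum_{k\in T}e_k=0$.

Let $\mathcal P_k$ be the set of types that involve user $k$. For $p\in\mathcal P_k$, the images of user $k$'s line under the morphisms $p\to\mathbf U$ fill a subspace $U_{k,p}$, namely
$$U_{k,S}=\bigcap_{j\in S}U_j,\qquad U_{k,(T)}=U_k\cap\sum_{j\in T\setminus\{k\}}U_j .$$
These are exactly the subspaces listed in [4]. For $\mathcal A\subseteq\mathcal P_k$ define
$$r_k(\mathcal A)=\mathrm{rk}\Big(\sum_{p\in\mathcal A}U_{k,p}\,\Big|\,V'_k\Big),$$
and let
$$\mathcal B_k=\{w_k\in\mathbb R_+^{\mathcal P_k}:\ w_k(\mathcal A)\le r_k(\mathcal A)\ \ \forall\mathcal A,\ \ w_k(\mathcal P_k)=m_k\}.$$
The LP that we study is
$$R_{\rm LP}=\min\Big\{\sum_S\lambda_S+\sum_T(|T|-1)\lambda_{(T)}:\ (\lambda_p)_{p\in\mathcal P_k}\in\mathcal B_k\ \ \forall k\Big\}.\tag{3}$$
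Its objective equals $\sum_km_k$ minus the *gain* $\sum_S(|S|-1)\lambda_S+\sum_T\lambda_{(T)}$. The LP in [4, Theorem IV.1] imposes the constraints only for certain families $\mathcal A$. Section V-C shows that those families are not enough.

We call $\mathbf U$ *decomposable* if it is a direct sum of elementary arrangements. This holds for $K\le3$ [2, Lemma 2], and whenever the $U_k$ are spanned by coordinate vectors, as in index coding. In that case $U_k=\bigoplus_pB_{k,p}$, where $B_{k,p}$ is the sum of user $k$'s lines in the summands of type $p$. Write $B_{k,\mathcal A}=\bigoplus_{p\in\mathcal A}B_{k,p}$. Side information is *uncoded* if each $V'_k$ is a sum of some of these lines.

We now allow general messages. A *pattern* is an arrangement $\mathbf U^\circ$ together with a function $X^\circ$ of a uniform linear form $G$ on $E^\circ$. For $W\subseteq U_k$ put
$$W^\flat=\{u\in U_k^\circ:\ \theta(u)\in W\text{ for all morphisms }\theta:\mathbf U^\circ\to\mathbf U\}.$$
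The *supply* of the pattern is $s_k(W)=I(X^\circ;G_{U_k^\circ}\mid G_{W^\flat})$.

**Lemma 1.** Take finitely many patterns, with functions $X_j$, supplies $s_{j,k}$ and weights $\lambda_j\ge0$. Call a pair $(k,W)$ with $W\subsetneq U_k$ *covered* if
$$\sum_j\lambda_js_{j,k}(W)\ge\dim(U_k/W).$$
For every $\epsilon>0$ there is an encoder of rate at most $\sum_j\lambda_jH(X_j)+\epsilon$ with the following property. It is a code for every choice of side information such that all pairs $(k,W)$ with $V'_k\subseteq W\subsetneq U_k$ are covered. If all $X_j$ are linear, each such choice also has a linear code with this rate bound.

Lemma 1 plays the role for non-linear messages that Rado's theorem [9] and [4, Lemma 3] play for linear ones. Its proof is in Appendix A. The next lemma is our converse tool.

**Lemma 2.** Let $U_k=\bigoplus_{p\in\mathcal P}B_{k,p}$ be any direct sum. For every code there is $w_k\in\mathbb R_+^{\mathcal P}$ with $w_k(\mathcal P)=m_k$ such that, for all $\mathcal A\subseteq\mathcal P$,
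$$w_k(\mathcal A)\le\mathrm{rk}(B_{k,\mathcal A}\mid V'_k),\tag{4}$$
$$w_k(\mathcal A)\le \tfrac1L I(X;F_{U_k}\mid F_{B_{k,\mathcal A^c}}).\tag{5}$$

*Proof.* Call the right sides $f(\mathcal A)$ and $g(\mathcal A)$. Both are nondecreasing and vanish at $\emptyset$, and $f$ is submodular. So is $g$, because
$$L\,g(\mathcal A)=L\dim B_{k,\mathcal A}-H(F_{U_k}\mid X)+H(F_{B_{k,\mathcal A^c}}\mid X).$$
For two such functions, Edmonds' polymatroid intersection theorem [10] states that the largest total of a nonnegative vector bounded by both is $\min_{\mathcal A}\,[f(\mathcal A)+g(\mathcal A^c)]$. By (1) this minimum is at least $m_k$, and $\mathcal A=\mathcal P$ gives $m_k$. ∎

## IV. Capacity in Terms of Conditional Ranks

**Theorem IV.1.** Fix signal spaces $\mathbf U$ over any finite field. There is a convex, nondecreasing, positively homogeneous function $\Psi_{\mathbf U}$ such that, for every choice of side information,
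$$C=\Psi_{\mathbf U}(D),\qquad D=\big(D_k(W):\ k\in[K],\ W\subsetneq U_k\text{ invariant}\big).$$
For every $\epsilon>0$, a single encoder of rate at most $\Psi_{\mathbf U}(D)+\epsilon$ serves all choices of side information whose vector is at most $D$ entrywise.

**Remark 1.** Automorphisms of $\mathbf U$ map each invariant subspace onto itself. Hence $C$ is unchanged when each $V'_k$ is moved by a *different* automorphism, although the overlaps among the users' side information may change. The reduction is strongest when $\mathbf U$ has many endomorphisms. If it has only scalar ones, every subspace is invariant.

**Remark 2.** Each entry of $D$ is visible in a two-user problem. Adding a user with an invariant signal space $W\subseteq U_k$ and no side information does not change the endomorphisms. By (1), serving this user and user $k$ costs at least $\dim W+D_k(W)$, and serving them in turn attains it.

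**Theorem IV.2.** For each $q$ and $K$ there is a continuous, convex, positively homogeneous function $\Gamma$ of $w=(w_{k,p})\ge0$ with the following properties. Let
$$\Gamma^*=\min\{\Gamma(w):\ w_k\in\mathcal B_k\ \ \forall k\}.$$

(a) Every instance satisfies $C\le\Gamma^*$.

(b) If $\mathbf U$ is decomposable, then $C=\Gamma^*$, and the minimum may be restricted to vectors satisfying (4). If also the side information is uncoded, with user $k$ lacking $w_{k,p}$ lines of type $p$, then $C=\Gamma(w)$.

(c) Every instance has the same functions $r_1,\dots,r_K$ as some decomposable instance. Hence $\Gamma^*$ is the best upper bound on $C$ in terms of $q$ and these functions.

**Remark 3.** Ma and Tuninetti leave open the effect of omitting subspaces such as $(U_1+U_2)\cap(U_3+U_4)$. By (b), their ranks are not needed for decomposable signal spaces. Section V-B shows that, in general, adding all of them is still not enough.

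**Remark 4.** In index coding, take a message wanted by a set $A$ of users and known to a set $B$. Replace it by $|A|$ messages, each wanted by a different member of $A$ and known to the rest of $A\cup B$. This preserves $w$, so by (b) it preserves the capacity. Thus groupcast reduces to unicast with the same users, each of whom may want several messages. An earlier reduction from groupcast to unicast is in [11].

Let $\mathcal G$ be a simple graph on $[K]$. An instance is *supported on* $\mathcal G$ if there are independent subspaces $B_k$ for the users and $B_e$ for the edges such that
$$U_k=B_k\oplus\bigoplus_{e\ni k}B_e .$$
These blocks may have any dimensions, including zero. Each $V'_k\subseteq U_k$ is arbitrary, so it may mix all blocks of user $k$.

**Theorem IV.3.** For every instance, linear codes approach the rate $R_{\rm LP}$. Over any finite field, $C=R_{\rm LP}$ holds for all instances supported on $\mathcal G$ if and only if $\mathcal G$ has no $K_{3,3}$ minor.

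In particular, (3) is the capacity of every instance supported on a planar graph or on a graph with at most five vertices.

**Remark 5.** On instances supported on a graph, (3) equals the LP as printed in [4]. Both force $\lambda_S=0$ for $|S|\ge3$. For a family of pairs and circuits at user $k$ whose user sets have union $T$, the subspaces sum to $U_k\cap\sum_{j\in T\setminus\{k\}}U_j$. The printed constraint for that subspace contains the whole family. Families that contain the unicast message are handled by the equality constraint.

The three theorems are proved in Appendices B, C and D.

## V. Examples

### A. Rings with Coded Side Information

Let $\mathcal G$ be a cycle on $K\ge3$ users, with all $B_k=0$. Suppose that every user has $m_k=m$, and that its left and right blocks have conditional ranks $\alpha$ and $\beta$. Then
$$C=(K-1)m-(K-2)\mu,\qquad \mu=\min\{\alpha,\beta,m/2\}.$$
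Indeed, weight $\mu$ on each edge and $m-2\mu$ on the circuit $([K])$ is feasible and gains $m+(K-2)\mu$.

Conversely, let $g$ be the total weight of the edges and proper circuits. Each of them contains a user but not its right neighbor, so $g\le K\alpha$. Likewise $g\le K\beta$. Counting demands gives $2g+K\lambda_{([K])}\le Km$. Hence $g\le K\mu$, and the gain is at most $g+m-2g/K\le m+(K-2)\mu$.

The toy example of [4] has $K=4$, $m=1$ and $\mu=0$, which gives $C=3$.

### B. Sums and Intersections Do Not Suffice

Let $q=5$, let the data be $a,b\in\mathbb F_5^2$, and put $M=\mathrm{diag}(-1,2)$. Four users must learn
$$a,\qquad b,\qquad a+b,\qquad a+Mb .$$
Any two signal spaces are complementary, so sums and intersections produce only $0$, $E$ and the $U_k$. Each user knows one coordinate of its vector. The conditional ranks of these six subspaces do not depend on which coordinate it is.

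If all users know the first coordinate, then $C=2$: send the second coordinates of $a$ and $b$. If users 1 and 2 know the first coordinate and users 3 and 4 the second, then $C\ge35/17$, as shown in Appendix E.

The coordinate lines are invariant, so the vector $D$ distinguishes the two cases. This is a broadcast counterpart of the cross-ratio effect in [6], with the signal spaces held fixed.

### C. The Printed Constraints Are Not Enough

Over any field, take data $(a,b,c,x,y)$ and the following users.

| User | $U_k$ | $V'_k$ |
|---|---|---|
| 1 | $\langle a,b,c,x\rangle$ | $\langle a+b+c\rangle$ |
| 2 | $\langle a,y\rangle$ | $\langle y\rangle$ |
| 3 | $\langle b,x+y\rangle$ | $\langle x+y\rangle$ |
| 4 | $\langle c,x+y\rangle$ | $\langle x+y\rangle$ |

Set $\lambda_{12}=\lambda_{13}=\lambda_{14}=1$ and all other weights to zero. The constraints of users 2, 3 and 4 hold, as do those of user 1 that contain at most two of these weights. A printed constraint that contains all three refers to $U_1$, to $U_{1,(1234)}=U_1$, or to a sum of at least two of
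$$U_{1,(123)}=\langle a,b,x\rangle,\quad U_{1,(124)}=\langle a,c,x\rangle,\quad U_{1,(134)}=\langle b,c\rangle .$$
Each such sum is $U_1$, which has conditional rank 3. So the LP printed in [4] has value at most 3.

However, $C\ge10/3$. For a code, let $Lt=I(X;F\mid F_{U_1})$. Then (1) gives $R\ge3+t$. Since $U_1\cap U_2=\langle a\rangle$, (1) and (2) give
$$L\le I(X;F_{U_2})\le I(X;F_{\langle a\rangle})+Lt,$$
and the same holds for $b$ and $c$. By independence, $I(X;F_{\langle a,b,c\rangle})\ge3L(1-t)$. As $D_1(\langle a,b,c\rangle)=1$, the chain rule gives $R\ge3(1-t)+1+t=4-2t$. The two bounds imply $3R\ge10$.

The missing constraint, which (3) includes, is $\lambda_{12}+\lambda_{13}+\lambda_{14}\le2$.

## VI. Conclusion

For fixed signal spaces, the capacity of the K-LCBC depends on each user's side information only through that user's conditional ranks of invariant subspaces. For decomposable signal spaces this reduces coded side information to uncoded side information. For pairwise sharing without a $K_{3,3}$ minor, the capacity is an explicit LP. It remains open which other families of common lines and circuits make (3) always optimal.

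## Appendix A: Proof of Lemma 1

We pull back one typical fiber of the patterns along a random morphism. Errors are sorted by type, as in random linear coding for correlated sources [12]. The final covering by translates is standard in index coding [13].

Let $\nu$ be the number of covered pairs. It does not depend on $L$, and we may assume $\nu\ge1$. Put $\Delta=L^{2/3}$.

*Step 1: a typical fiber.* Take $n_j=\lceil\lambda_jL\rceil$ independent copies of pattern $j$, and index all copies by $i$. Let $G$ and $\bar X$ be the tuples of their linear forms and of their function values. Let $G^k$ be the tuple of restrictions to the spaces of user $k$, and $G^{k,W}$ the tuple of restrictions to the spaces $W^\flat$. For covered $(k,W)$ consider
$$-\log P(\bar X),\qquad \log\frac{P(G^k\mid\bar X,G^{k,W})}{P(G^k\mid G^{k,W})}.$$
These are sums of $O(L)$ independent terms of bounded variance. Their means are $H_0=\sum_jn_jH(X_j)$ and $\sum_jn_js_{j,k}(W)\ge L\dim(U_k/W)$.

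By Chebyshev's inequality, for large $L$ all these variables are within $\Delta$ of their means for at least half of the values of $G$. On that set $\bar X$ takes at most $q^{H_0+\Delta}$ values. Let $\mathcal Y$ be the part on which $\bar X$ takes its most frequent value $x$. Its density is $\delta\ge\frac12q^{-H_0-\Delta}$.

Put $\mathcal Y_k=\{g^k:g\in\mathcal Y\}$. For covered $(k,W)$, each $y\in\mathcal Y_k$ with restriction $\gamma$ to the spaces $W^\flat$ satisfies
$$P(y\mid\gamma)\le q^{\Delta-L\dim(U_k/W)}P(y\mid x,\gamma).$$
Summing over $y$ gives, for every $\gamma$,
$$P(G^k\in\mathcal Y_k\mid G^{k,W}=\gamma)\le q^{\Delta-L\dim(U_k/W)}.\tag{6}$$

*Step 2: a random morphism.* For each $i$ and $\ell\in[L]$, draw an independent uniform morphism $\theta_{i\ell}$ from copy $i$ to $\mathbf U$. For a block $F$ with coordinates $F_1,\dots,F_L$, set
$$(\Theta F)_i=\sum_\ell F_\ell\circ\theta_{i\ell}.$$
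The restriction $(\Theta F)^k$ depends only on $F_{U_k}$. Write it as $\Theta_kF_{U_k}$.

Let $Z:U_k\to\mathbb F_q^L$ be linear with kernel $W$. Then $(\Theta_kZ)_i$ is a linear function of $(\theta_{i\ell})_\ell$. Its range is spanned by the forms $Z_\ell\circ\theta$, whose common kernel is $W^\flat$. Different indices $i$ are independent. Therefore $\Theta_kZ$ is uniform over all tuples of forms that vanish on the spaces $W^\flat$.

*Step 3: removing collisions.* Draw a uniform shift $g_0$ in the range of $G$. For each $k$, draw a set $\mathcal H_k$ of linear maps $U_k\to\mathbb F_q^L$, keeping each map with probability $\rho=q^{-\Delta}/(2\nu)$. All choices are independent. Call a map $A$ *$k$-admissible* if $A\in\mathcal H_k$ and $\Theta_kA+g_0^k\in\mathcal Y_k$. Call $F$ *good* if both of the following hold:

1. $\Theta F+g_0\in\mathcal Y$, and $F_{U_k}\in\mathcal H_k$ for all $k$.
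2. No map $F_{U_k}+Z$ with $(k,\ker Z)$ covered is $k$-admissible.

For fixed $F$, the first condition has probability $\delta\rho^K$. Condition on it and on the value $g=\Theta F+g_0$. Since $g_0$ is uniform, the law of $\Theta$ is unchanged.

Fix $Z$ with $(k,W)$ covered, where $W=\ker Z$. By Step 2, $g^k+\Theta_kZ$ is uniform among the tuples with restriction $g^{k,W}$. Also $Z\ne0$, so $F_{U_k}+Z$ lies in $\mathcal H_k$ independently with probability $\rho$. By (6), this map is $k$-admissible with probability at most $\rho q^{\Delta-L\dim(U_k/W)}$.

At most $q^{L\dim(U_k/W)}$ maps have kernel $W$. So the second condition fails with conditional probability at most $\nu\rho q^\Delta=1/2$. Fix a realization in which the good set has density at least $\delta'=\delta\rho^K/2$.

If $F$ and $F'$ are good, then $F'_{U_k}$ is $k$-admissible, so $(k,\ker(F'-F)_{U_k})$ is not covered. The same holds within every translate of the good set.

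*Step 4: encoding and decoding.* If $n>dL\ln q/\delta'$, then $q^{dL}(1-\delta')^n<1$. Hence some $n$ translates of the good set cover all blocks. The server sends the index of a translate that contains $F$. This takes $H_0+O(\Delta)$ symbols, which gives the stated rate for large $L$.

Suppose two blocks have the same index and agree on $V'_k$. The kernel $W$ of their difference on $U_k$ contains $V'_k$, and $(k,W)$ is not covered. By hypothesis $W=U_k$, so user $k$ decodes without error. The construction did not use the $V'_k$.

*Linear patterns.* Take $\mathcal Y=\ker\bar X$. The variables in Step 1 are now constant, so (6) holds with $\Delta=0$. Send $\bar X(\Theta F)$, which takes $H_0$ symbols. The remaining ambiguity of user $k$ lies in the subspace
$$\mathcal Z_k=\{Z:\ Z_{V'_k}=0,\ \Theta_kZ\in\mathcal Y_k\}.$$
The count in Step 3 gives $\mathbb E|\mathcal Z_k|\le1+\nu$. Fix $\Theta$ with $\sum_k|\mathcal Z_k|\le K(1+\nu)$. For each $k$, append a linear function of $F_{U_k}$ that is injective on $\mathcal Z_k$. This costs $O(1)$ symbols. ∎

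## Appendix B: Proof of Theorem IV.1

Define $\Psi_{\mathbf U}(D)$ as the infimum of $\sum_j\lambda_jH(X_j)$ over finite families of weights $\lambda_j\ge0$ and functions $X_j$ of uniform blocks $F^{(j)}$ of any lengths, subject to
$$\sum_j\lambda_jI(X_j;F^{(j)}_{U_k}\mid F^{(j)}_W)\ge D_k(W)$$
for all $k$ and all invariant $W\subsetneq U_k$. It is finite, as $X=F$ shows, and it is nondecreasing. Scaling and joining families show that it is homogeneous and subadditive, hence convex. A code with weight $1/L$ is feasible by (1), so $\Psi_{\mathbf U}(D)\le C$.

Conversely, take a feasible family. A block of length $\ell$ is a linear form on $E^\ell$, so each $X_j$ is a pattern on some $\mathbf U^{\oplus\ell}$. The morphisms $\mathbf U^{\oplus\ell}\to\mathbf U$ are $\ell$-tuples of endomorphisms. Hence $W^\flat=\underline W^{\oplus\ell}$, where
$$\underline W=\{u:\ \theta(u)\in W\text{ for every endomorphism }\theta\}.$$
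This subspace is invariant and lies in $W$. For $V'_k\subseteq W\subsetneq U_k$, the total supply is therefore at least
$$D_k(\underline W)\ge D_k(W)=\dim(U_k/W).$$
Lemma 1 gives $C\le\Psi_{\mathbf U}(D)$. The family remains feasible for every smaller vector, so the same encoder serves all such side information. ∎

## Appendix C: Proof of Theorem IV.2

Define $\Gamma(w)$ as the infimum of $\sum_j\lambda_jH(X_j)$ over finite weighted families of patterns on direct sums of elementary arrangements, subject to
$$\sum_j\lambda_jI\big(X_j;G^{(j)}_{U^j_k}\mid G^{(j)}_{B^j_{k,\mathcal A^c}}\big)\ge w_k(\mathcal A)\quad\text{for all }k\text{ and }\mathcal A\subseteq\mathcal P_k.$$
As before, $\Gamma$ is nondecreasing, homogeneous and subadditive. The pattern on $p$ that reveals user $k$'s line supplies one unit of $w_{k,p}$ at cost one. So $\Gamma(w)\le\Gamma(w')+\|w-w'\|_1$, and $\Gamma$ is finite and continuous.

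*Part (a).* Let $w_k\in\mathcal B_k$ for all $k$, and let $V'_k\subseteq W\subsetneq U_k$. Put $\mathcal A=\{p\in\mathcal P_k:U_{k,p}\not\subseteq W\}$. Then
$$w_k(\mathcal A)\ge m_k-r_k(\mathcal A^c)\ge m_k-\mathrm{rk}(W\mid V'_k)=\dim(U_k/W).\tag{7}$$
Suppose $u\in U^j_k$ has a nonzero component in a summand of type $p\in\mathcal A$. Projecting onto that summand and applying a suitable morphism $p\to\mathbf U$ sends $u$ outside $W$. Thus $W^\flat\subseteq B^j_{k,\mathcal A^c}$.

Every family feasible for $\Gamma(w)$ therefore has total supply at least $w_k(\mathcal A)$. By (7) and Lemma 1, $C\le\Gamma(w)$.

*Part (b).* A code is a pattern on $\mathbf U^{\oplus L}$. Give it weight $1/L$. Lemma 2 provides $w$ satisfying (4) and (5), and (5) gives $\Gamma(w)\le R$. Since $B_{k,p}\subseteq U_{k,p}$, condition (4) implies $w_k\in\mathcal B_k$. With (a), this proves $C=\Gamma^*$ and the claim about the restricted minimum.

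For uncoded side information, the right side of (4) is additive in $\mathcal A$ with total $m_k$. The restricted set is then the single stated vector.

*Part (c).* Let $\tilde{\mathbf U}$ be the direct sum of $\max_km_k$ copies of every elementary type. Choose a linear map $\sigma_k:\tilde U_k\to U_k/V'_k$ that sends each $\tilde B_{k,p}$ onto the image of $U_{k,p}$. It is onto because $U_{k,\{k\}}=U_k$. Put $\tilde V'_k=\ker\sigma_k$.

The space $\tilde U_{k,p}$ is the sum of those $\tilde B_{k,p'}$ for which some morphism $p\to p'$ is nonzero on user $k$'s line. These include $p'=p$. For each such $p'$, composing morphisms shows $U_{k,p'}\subseteq U_{k,p}$. So $\sigma_k(\tilde U_{k,p})$ is the image of $U_{k,p}$, and $\tilde r_k=r_k$. By (b), the new instance has capacity $\Gamma^*$. ∎

## Appendix D: Proof of Theorem IV.3

*Achievability.* Use each elementary type $p$ as a pattern with $X=G$ and weight $\lambda_p$. Its entropy is 1 for a common line and $|T|-1$ for a circuit. For $p\in\mathcal P_k$, its supply is 1 whenever $U_{k,p}\not\subseteq W$. Apply (7) with $w_{k,p}=\lambda_p$, and then the linear case of Lemma 1.

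*Graphs without a $K_{3,3}$ minor.* We use the theorem of Barahona, Fonlupt and Mahjoub [14] in its LP dual form. In an orientation of such a graph with nonnegative arc weights, the minimum weight of an arc set meeting all directed cycles equals the maximum value of a fractional packing of directed cycles within those weights.

Take any code, and apply Lemma 2 to the blocks of each user. For every edge $jk$, give the arc $j\to k$ the weight $w_{k,jk}$ and the arc $k\to j$ the weight $w_{j,jk}$.

Order the users, and let $P_k$ be the sum of the signal spaces that precede $k$. Then $U_k\cap P_k$ is the sum of the $B_{jk}$ with $j$ before $k$. The chain rule, (2) and (5) give
$$R\ge\frac1L\sum_kI(X;F_{U_k}\mid F_{P_k})\ge\sum_k\Big(m_k-\sum_{j\text{ before }k}w_{k,jk}\Big).$$
So $R\ge\sum_km_k-\tau$, where $\tau$ is the least weight of the forward arcs over all orders.

For each edge $e$, subtract the smaller of its two weights, $\mu_e$, from both arcs. What remains is a weighted orientation of a subgraph of $\mathcal G$. Every order makes exactly one arc of each edge forward. Hence the minimum weight of an arc set meeting all cycles of this orientation is $\tau-\sum_e\mu_e$. By [14], there is a cycle packing of that value.

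Set $\lambda_e=\mu_e$, and let $\lambda_{(T)}$ be the total weight of the packed cycles with vertex set $T$. At user $k$, charge the message $e$ to the edge $e$, and charge each cycle to the edge by which it enters $k$. The total charge on $e$ is at most $w_{k,e}$. A message $p$ charged to $e$ has $B_e\subseteq U_{k,p}$. By (4), all constraints of $\mathcal B_k$ on families without the unicast message hold.

Choose the unicast weights to bring each user's total to $m_k$. The remaining constraints have right side $m_k$, so they hold too. This solution has gain $\tau$, and therefore $R_{\rm LP}\le R$.

*Graphs with a $K_{3,3}$ minor.* Since $K_{3,3}$ has maximum degree three, $\mathcal G$ contains a subdivision of it. Call the branch vertices $a_1,a_2,a_3$ and $b_1,b_2,b_3$. Direct the paths from $a_i$ to $b_i$, and from $b_i$ to $a_j$ for $j\ne i$. Put one data symbol on each of the $d$ arcs, known to its tail and wanted by its head. All other blocks are zero, so $\sum_km_k=d$.

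For $y_1+y_2+y_3=0$, place $y_j$ on every arc of the three paths at $a_j$. These data vectors form a two-dimensional space $Y$. If a vector of $Y$ vanishes on the arcs leaving a user, it also vanishes on the arcs entering that user. So sending the data modulo $Y$ is a code, and $C\le d-2$.

In (3), $\lambda_S=0$ for $|S|\ge2$, because $\bigcap_{k\in S}U_k$ is known to some member of $S$. If $\lambda_{(T)}>0$, every user in $T$ has an arc entering from $T$. Then $T$ contains a directed cycle, and so at least two of the $b_i$. Each $b_i$ wants one symbol, so the gain is at most $3/2$. Hence $R_{\rm LP}\ge d-3/2>C$. ∎

## Appendix E: The Bound in Section V-B

We follow the entropic Balog–Szemerédi–Gowers and sumset arguments of [15]. The main tool is functional submodularity: if $Z$ is a function of $A$ and also a function of $B$, then
$$H(Z)\le H(A)+H(B)-H(A,B).\tag{8}$$

Take a code of rate $R$, and divide all entropies by $L$. Let the block $(a,b)$ be uniform on a largest fiber of the encoder, so that $h=H(a,b)\ge4-R$. On this fiber, each of $a$, $b$, $a+b$ and $a+Mb$ is determined by one of its coordinates, and so has entropy at most 1. The first coordinate of $a$ determines $a$. By users 3 and 4, the second coordinates of $a$ and $b$ determine $(a,b)$.

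Given $(a,b)$, draw $u$ and $u'$ from the law of $a$ given $b$, and draw $v$ from the law of $b$ given $a$, all independently. Then
$$H(a,b,u,v)=3h-H(a)-H(b)\ge3h-2.$$
For $Q\in\{I,M\}$, the variable $u+Qv$ is a function of $(u,v)$ and also of $(u+Qb,\ a+Qb,\ a+Qv)$. Together these determine $(a,b,u,v)$. By (8),
$$H(u+Qv)\le\sigma:=7-3h.$$

Let $H'$ denote entropy given $(a,b)$, and put $h_u=H'(u)$ and $h_v=H'(v)$. Both are at least $h-1$, and $H'(u,u',v)=2h_u+h_v$. Apply (8) to $H'$ three times:

- The pairs $(u+v,\ u'+v)$ and $(u,u')$ give $H'(u-u')\le2\sigma-h_v$.
- The pairs $(u+Mv,\ u')$ and $(u-u',\ v)$ give $H'(u-u'+Mv)\le3\sigma-h_u-h_v$.
- The pairs $(u-u'+Mv,\ u'+v)$ and $(u,v)$ give $H'(u+(M+I)v)\le4\sigma-2h_u-h_v$.

Now $M+I=\mathrm{diag}(0,3)$. So $u+(M+I)v$ reveals the first coordinate of $u$, hence $u$, and hence the second coordinate of $v$. Together with $a$, this determines $v$. Its conditional entropy is therefore $h_u+h_v$, and
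$$5(h-1)\le3h_u+2h_v\le4(7-3h).$$
Thus $h\le33/17$ and $R\ge35/17$. ∎
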